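# Dormant States and Regret against Stochastic Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lehrer's wide range no-regret theorem gives a strategy that, at every sequence of outcomes, is as good as almost every stochastic automaton, regret being averaged over the periods in which the automaton is active. We ask when "almost" can be dropped. Call a state dormant if, for some action of the decision maker, the automaton is surely inactive there. One strategy is regret free against all finite automata with at most two dormant states, whatever their size and their real probabilities. If there are at least three outcomes and no dominant action, this fails with three dormant states: in an explicit one-parameter family, any strategy is regret free against only countably many members. Under the same assumptions, consider automata with at most $s$ dormant states, $s\ge3$, that are eventually active at least $c\log\log n$ times in the first $n$ periods. The least long-run regret per active period that can be guaranteed against them is of order $\min\{1,\sqrt{s^3/c}\}$. With two outcomes, the last two results are proved from six dormant states on.

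Journal of Economic Literature classification: C72, D81, D83

## 1. Introduction

A decision maker acts repeatedly against an unknown sequence of outcomes and compares his record with those of alternatives. In Lehrer (2003) an alternative chooses both the periods in which the comparison is made, called its active periods, and the actions it recommends in them. Given any distribution over alternatives, the decision maker can make his average regret over the active periods asymptotically non-positive against almost every alternative.

Lehrer illustrates this with finite automata. His theorem covers all deterministic automata, and all stochastic automata with rational probabilities, because these sets are countable. For real probabilities he observes that it yields only an almost-sure statement. Is this a limitation of the method, or do some stochastic automata necessarily cause regret?

The answer depends on how much the automaton can remember while it is inactive. We call a state dormant if the automaton can be surely inactive in it, and we prove three results.

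First, a single strategy is regret free against every stochastic automaton with at most two dormant states. The number of other states is unrestricted.

Second, if there are at least three outcomes and no dominant action, three dormant states make this impossible. We exhibit eight-state automata $M_\theta$ that differ only in the bias $\theta$ of a coin. A set of them admits a common regret-free strategy if and only if it is countable.

Third, under the same assumptions, we determine how much activity restores the positive result. With $s\ge3$ dormant states, the critical number of active periods up to time $n$ is of order $s^3\log\log n$. We find the optimal average regret up to a constant factor.

The negative results rest on the fact that nature can use the inactive periods to make the automaton read the digits of its own probabilities. The positive results use forecasts that withstand countably many bets. Rounding the probabilities suffices for the third result. For the first it does not, and the main step is a separate treatment of very unlikely activations, which are shown to be too scattered to exploit the decision maker.

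Section 2 gives the model and Section 3 two examples. Section 4 reviews earlier work and Section 5 states the theorems. Section 6 contains the tools common to the positive results, which are proved in Section 7. The negative results are proved in Section 8, and Section 9 contains final remarks.

## 2. The Model

There are a finite set $\Omega$ of outcomes, a finite set $A$ of actions, and a payoff function $u:\Omega\times A\to[0,\frac12]$. The range of $u$ is a normalization. In period $t$ the decision maker takes an action $a_t$ and then observes the outcome $\omega_t$. A strategy $f$ assigns a mixed action to each finite history of actions and outcomes. The problem is *nontrivial* if no action is optimal at all outcomes.

**Definition.** A *stochastic automaton* $M$ consists of a finite set $Q$ of states, an initial state, output probabilities $O(y\mid q,a)$ for $y\in A\cup\{*\}$, and transition probabilities $P(q'\mid q,a,y,\omega)$.

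In period $t$ the automaton, being in state $q_t$, draws $y_t$ from $O(\cdot\mid q_t,a_t)$. It then draws $q_{t+1}$ from $P(\cdot\mid q_t,a_t,y_t,\omega_t)$. Its coins are independent of the play and are not observed by the decision maker. Period $t$ is *active* if $y_t\ne*$, in which case $y_t$ is the action recommended instead of $a_t$. Let $\bar I_n$ be the number of active periods up to $n$, and let

$$R_n=\sum_{t\le n,\ y_t\neq *}\big[u(\omega_t,y_t)-u(\omega_t,a_t)\big].$$

**Definition.** A strategy is *as good as* $M$ at $\omega=(\omega_1,\omega_2,\dots)$ if, almost surely, $\bar I_n\to\infty$ implies $\limsup_n R_n/\bar I_n\le0$. It is *regret free against* $M$ if this holds at every $\omega$.

Once its coins are fixed, $M$ is a pair $(g,I)$ of a replacing scheme and an activeness function in Lehrer's sense. The definition requires that the strategy be as good as almost every pair that $M$ produces.

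**Definition.** A state $q$ is *dormant* if $O(*\mid q,a)=1$ for at least one action $a$. The set of dormant states is denoted by $D$.

Logarithms are natural unless a base is shown.

## 3. Examples

Label two of the outcomes $0$ and $1$. Unless stated otherwise, the automata below treat any other outcome as $1$.

**Example 1.** There are two inactive states, *alive* and *dead*, and one active state. Outcome $0$ keeps *alive* in place with probability $\theta$ and otherwise moves it to *dead*. It keeps *dead* in place. Outcome $1$ moves *alive* to the active state and *dead* to *alive*. The active state has the same transitions as *alive*.

Start from *alive* and repeat the word $0^r1$ about $x^{-r}$ times. The expected number of activations is about $(\theta/x)^r$. For large $r$ it is huge if $\theta>x$ and negligible if $\theta<x$. Thus even with two dormant states, arbitrarily close automata can behave very differently.

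**Example 2.** The automata used in the negative results consist of a frame and a reader. Fix two actions $b_0,b_1$, to be specified in Section 8. The *frame* has five states, all of them always active.

- *Idle* is the initial state and recommends $a_t$ itself. It stays in place on outcome $0$, and moves to the entry state of the reader on outcome $1$.
- *Play*$_e$, for $e=0,1$, recommends $b_e$ and moves to *wait*$_e$.
- *Wait*$_e$, for $e=0,1$, recommends $a_t$ itself. It moves to *play*$_e$ on outcome $0$ and to *idle* on outcome $1$.

A *reader* is a set of inactive states whose transitions ignore the actions. It is left through exit $0$ or exit $1$, and exit $e$ leads to *play*$_e$.

The *small reader* has positions $1,2,3$, is entered at $1$, and obeys three commands.

- *Toss* keeps $1$ in place with probability $\theta$ and otherwise moves it to $2$. It fixes $2$ and $3$.
- *Record* maps $1\mapsto3$, $2\mapsto1$ and $3\mapsto3$.
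- *Leave* takes exit $1$ from position $3$, and exit $0$ otherwise.

The sequence $(\text{toss}^r\,\text{record})^N\,\text{leave}$ leads to exit $1$ with probability

$$\Phi_{r,N}(\theta)=1-(1-\theta^r)^N .$$

If $|\Omega|\ge3$, outcome $0$ means toss, outcome $1$ means record, and any other outcome means leave. If $|\Omega|=2$, the commands are coded as $1,01,00$, which doubles the number of states. Accordingly, put

$$s_0=3\ \text{ if }|\Omega|\ge3,\qquad s_0=6\ \text{ if }|\Omega|=2.$$

The frame together with the small reader is denoted by $M_\theta$. It has $s_0$ dormant states.

## 4. Existing Related Results

### 4.1 Many alternatives

**Theorem (Lehrer, 2003).** *For every distribution $\mu$ over pairs $(g,I)$ there is a strategy which, at each sequence of outcomes, is as good as $\mu$-almost every pair.*

Sandroni, Smorodinsky and Vohra (2003) prove a counterpart for calibration. Blum and Mansour (2007) give regret rates for finite families of alternatives. Foster, Rakhlin, Sridharan and Tewari (2011) treat infinite families of checking rules by covering arguments. They divide the error by the horizon, whereas Lehrer's criterion divides by the number of active periods, which may grow arbitrarily slowly.

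### 4.2 Stochastic automata as predictors and selectors

Feder, Merhav and Gutman (1992) compete with all deterministic finite-state predictors. Cifuentes, Figueira, Bendersky and Moroni (2026) show that probabilistic automata that predict in every period have the same asymptotic expected error as deterministic ones, on every binary sequence. Bienvenu, Gimbert and Pulari (2025) show that a probabilistic automaton with real probabilities almost surely selects a normal or finite subsequence from a normal sequence.

These are the closest results we know, and in both randomization gives the automaton no extra power. The former allows arbitrary sequences but no selection of periods. The latter allows selection but only normal sequences. Here both are allowed.

### 4.3 The coin problem

Cover (1969) and Hirschler and Cover (1975) showed that a finite memory with time-varying rules can test fine properties of the bias of a coin. Brody and Verbin (2010) and Steinberger (2013) determined how fine such a test can be within a given time. We use the following form of their bound.

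A *read-once branching program of width $w$* reads signs $\varepsilon_1,\dots,\varepsilon_n$ in order and keeps one of $w$ states. It updates the state by a deterministic rule that may depend on time. Its output, $0$ or $1$, is a function of the final state.

**Theorem (Steinke, Vadhan and Wan, 2014, Theorem 1.5).** *If $\phi$ is computed by such a program, with $w\ge3$ and $n\ge2$, and the signs are independent and fair, then*

$$\sum_{t\le n}\big|E[\varepsilon_t\phi]\big|\le C_w(\log n)^{w-2}.\tag{1}$$

This bound is used only for Theorem 3.

## 5. The Main Results

**Theorem 1.** *There is a strategy that is regret free against every stochastic automaton with at most two dormant states. Moreover, for each such automaton and each $\omega$, almost surely on $\{\bar I_n\to\infty\}$,*

$$R_n\le3\sqrt{\bar I_n}\,\log\bar I_n\quad\text{for all large }n.$$

**Remark 1.** The theorem covers every two-state automaton. It also covers every automaton, of any size, that is active with positive probability at each state and action.

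**Theorem 2.** *Suppose that the problem is nontrivial. For a suitable choice of $b_0,b_1$, the following holds for every $K\subseteq(0,1)$. There is a strategy that is regret free against all $M_\theta$, $\theta\in K$, if and only if $K$ is countable.*

**Remark 2.** Apply Lehrer's theorem with $\theta$ uniformly distributed. At each sequence of outcomes the resulting strategy fails against only a null set of parameters. By Theorem 2, every parameter outside a countable set belongs to the null set of some sequence.

The third theorem concerns automata that are not too rarely active. Let $\varphi:\mathbb N\to\mathbb N$ be nondecreasing and unbounded, with $\varphi(n)=o(n)$. Let $\rho_s(\varphi)$ be the infimum of the numbers $\rho\ge0$ for which some strategy has the following property. For every automaton with at most $s$ dormant states and every $\omega$, almost surely,

$$\bar I_n\ge\varphi(n)\text{ for all large }n\quad\Longrightarrow\quad\limsup_n R_n/\bar I_n\le\rho .$$

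Put

$$\lambda=\limsup_n\frac{\log\log n}{\varphi(n)}\in[0,\infty].$$

**Theorem 3.** (i) *There is a single strategy with the following property. For every $s\ge1$, every automaton $M$ with at most $s$ dormant states and every $\omega$, almost surely on $\{\bar I_n\to\infty\}$,*

$$R_n\le3\sqrt{\bar I_n\big(|A||\Omega|\,s^3\log\log n+C_M\log\bar I_n\big)}\quad\text{for all large }n,$$

*where $C_M$ depends only on $M$.*

(ii) *If the problem is nontrivial, there are $c_1,c_2>0$, depending only on the decision problem, such that for all $s\ge s_0$ and all $\varphi$ as above,*

$$c_1\min\{1,\sqrt{s^3\lambda}\}\le\rho_s(\varphi)\le c_2\min\{1,\sqrt{s^3\lambda}\}.$$

**Remark 3.** In a nontrivial problem, then, one can be regret free against all stochastic automata, whenever they are eventually active at least $\varphi(n)$ times, if and only if $\varphi(n)/\log\log n\to\infty$. The number of non-dormant states plays no role. By Theorem 1, $\rho_2(\varphi)=0$ for every $\varphi$.

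## 6. Forecasts and Tests

### 6.1 A strategy that passes countably many tests

The decision maker will best reply to private forecasts, as in Section 8.1 of Lehrer (2003). The forecasts keep the capital of a bettor bounded. This is the method of Vovk and Shafer (2005), and we prove the version we need.

Let $F$ be the finite set of pairs $(p,a)$ such that $p$ is a vertex of the polytope of beliefs in $\Delta(\Omega)$ to which $a$ is a best reply. In period $t$ the decision maker draws $(p_t,a_t)\in F$ and plays $a_t$. Extend $u$ linearly to beliefs. Put $\xi_t(*)=0$ and, for $b\in A$,

$$\xi_t(b)=\big[u(\omega_t,b)-u(\omega_t,a_t)\big]-\big[u(p_t,b)-u(p_t,a_t)\big].$$

Then $|\xi_t(b)|\le1$ and $R_n\le S_n:=\sum_{t\le n}\xi_t(y_t)$.

There are two kinds of tests. In both, the past includes the past forecasts.

- A *selection test* consists of an integer $m$, a level $x>0$, and a process $y_t\in A\cup\{*\}$ with at most $m$ active periods. Here $y_t$ depends on the past, on $a_t$, and on the test's own coins.
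- A *linear test* consists of numbers $B>0$ and $\beta\in(0,\frac12]$, and vectors $v_t\in\mathbb R^A$ with $\|v_t\|\le B$. Here $v_t$ is determined by the past and $a_t$, and the norm is the $\ell_1$ norm.

**Proposition 1.** *Give countably many tests positive weights with a finite sum. The decision maker can ensure that, for every $\omega$, there is almost surely a finite $\Gamma$ with the following properties. Every selection test of weight $w$ satisfies*

$$\Pr\Big(\sup_n\sum_{t\le n}\xi_t(y_t)>x\Big)\le\frac{\Gamma}{w}\,e^{-x^2/(4m)},\tag{2}$$

*where the probability is over the test's coins only. Every linear test of weight $w$ satisfies, for all $n$,*

$$\Big|\sum_{t\le n}v_t\cdot\xi_t\Big|\le\beta\sum_{t\le n}\|v_t\|+\frac B\beta\log\frac\Gamma w .\tag{3}$$

**Proof.** Selection tests with $x\ge m$ satisfy (2) trivially, and we discard them. For the others, let $\eta=x/(2m)$ and let $\nu$ be the first time the sum exceeds $x$. The capital of such a test at time $n$ is $E\prod_{t\le\min(n,\nu)}(1+\eta\xi_t(y_t))$, the expectation being over its coins. The capital of a linear test is

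$$\prod_{t\le n}(1+\beta\, v_t\cdot\xi_t/B)+\prod_{t\le n}(1-\beta\, v_t\cdot\xi_t/B).$$

Let $Z_n$ be the weighted sum of the capitals. It is finite because all factors lie in $[\frac12,\frac32]$. Its increment has the form

$$Z_n-Z_{n-1}=\psi_{a_n}(\omega_n)-p_n\cdot\psi_{a_n},$$

where the vectors $\psi_a\in\mathbb R^\Omega$ are determined by the past.

View this increment as the payoff of a finite zero-sum game. Against a mixed outcome $p$, the decision maker can take a best reply $a$ to $p$ and draw a vertex of its polytope with mean $p$. The expected increment is then zero. By the minmax theorem, some distribution over $F$ makes the expected increment non-positive at every outcome. When he uses such distributions, $Z_n$ is a nonnegative supermartingale. Hence $\Gamma=\sup_nZ_n$ is almost surely finite.

Each capital is at most $\Gamma/w$, and $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$. On $\{\nu\le n\}$ the product of a selection test is therefore at least $e^{\eta x-\eta^2m}=e^{x^2/(4m)}$, which gives (2). The same inequality, applied to each of the two products of a linear test, gives (3). ∎

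By Kuhn's theorem, this rule with private forecasts induces the same distribution over actions as a strategy in the sense of Section 2.

In the rest of this section and in Section 7 we fix $\omega$ and a realization of $(p_t,a_t)_{t\ge1}$ for which $\Gamma<\infty$. Probabilities and expectations refer to the coins of automata. By Fubini's theorem, it suffices to prove the upper bounds for every such realization.

### 6.2 Safe and exposed periods

The *pattern* of an automaton consists of its number of states, its initial state, and the set of positive entries of $O$ and $P$. There are countably many patterns. Give each a weight $w_0>0$, with total weight one. We write $k$ for the number of entries of $O$ and $P$, and $\delta$ for the least positive entry.

A pair $(a,\omega)$ is called a *letter*. The row $P(\cdot\mid q,a,*,\omega)$ is *safe* if $O(*\mid q,a)=1$ and the row is supported on $D$. Period $t$ is *safe* if the row of $(q_t,a_t,*,\omega_t)$ is safe, and *exposed* otherwise. Which rows are safe depends only on the pattern. Every active period is exposed.

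Let $\tau_m$ be the $m$-th active period, or $\infty$ if there is none.

**Lemma 1.** *The expected number of exposed periods $t\le\tau_m$ is at most $2m/\delta^2$.*

**Proof.** Suppose that $t$ is exposed. If $O(*\mid q_t,a_t)<1$, then $t$ is active with conditional probability at least $\delta$. Otherwise $q_{t+1}\notin D$ with probability at least $\delta$, and then $t+1$ is active with probability at least $\delta$. So, given the past, $t$ or $t+1$ is active with probability at least $\delta^2$. This event occurs for at most $2m$ periods $t\le\tau_m$. ∎

## 7. The Proofs of the No-Regret Theorems

Apply Proposition 1 to all the tests listed in this section. The list does not depend on the automaton $M$ under discussion, and its weights are summable. Thus one strategy serves for both theorems. Throughout, $m$ ranges over the powers of two greater than one. The constants $C$, and those implied by $O(\cdot)$, may depend on $M$ and $\Gamma$.

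### 7.1 The proof of Theorem 1

Let $|D|\le2$ and put $x_m=\sqrt m\log m$. We show that

$$\Pr\Big(\sup_{n\le\tau_m}S_n>2x_m\Big)=O(1/m).\tag{4}$$

The theorem then follows from the Borel–Cantelli lemma, taking for $m$ the least power of two greater than $\bar I_n$. Assume from now on that $m$ is large, and put

$$\epsilon=m^{-2},\qquad J=m^4 .$$

**Step 1: Resets.** Call a letter $z$ a *tick* if some safe row with this letter is not deterministic. A period whose letter is a tick is also called a tick. A non-deterministic safe row has all of $D$ as its support, and there is at most one other safe row with the same letter. Hence

(∗) *for each tick $z$, some state $q_z$ lies in the support of every safe row with letter $z$.*

Choose $q_z$ as a function of the pattern. We split off this common part of the rows, as in Doeblin's coupling. For safe rows whose letter $z$ is a tick, put $P'=(P-\epsilon\mathbf 1_{q_z})/(1-\epsilon)$. For all other rows put $P'=P$. The positive entries of $P'$ are at least $\delta/2$.

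Define a process $\tilde M$ as follows. It draws its outputs from $O$. At each tick, after the output, an independent coin orders a *reset* with probability $\epsilon$, and then the next state is $q_z$. In all other cases the next state is drawn from $P'$.

An *episode starts at* $\sigma$ if $\sigma=0$ or if there is a reset in period $\sigma$. It consists of the periods after $\sigma$, up to and including that of the next reset. Once an episode has had $m^2$ exposed periods, its later outputs are recorded as $*$ and do not count as active.

In safe periods $M$ and $\tilde M$ have the same transition law. In exposed periods the laws differ by at most $\epsilon$ in total variation. By Lemma 1, the two can be coupled so that their states separate before $\tau_m$ with probability at most $2m\epsilon/\delta^2$. By Markov's inequality, there are $m^2$ or more exposed periods by time $\tau_m$ with probability $O(1/m)$. It therefore suffices to prove (4) for $\tilde M$.

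The *age* of a period is the number of earlier ticks in its episode. A given period has age $j$ with probability at most $(1-\epsilon)^j$. An active period is *young* if its age is less than $J$, and *old* otherwise.

**Step 2: Rounding.** Let $\tilde M_l$ be obtained from $\tilde M$ by rounding the entries of $O$ and $P'$ down to multiples of $1/l$. When a draw falls in the missing mass, the process outputs $*$ until the episode ends. Resets are unchanged. Given the pattern, $m$ and $l$, the process is specified by one of at most $(l+1)^k$ substochastic tables.

One can generate $\tilde M_l$ by erasing outputs of $\tilde M$. Whenever a draw from $O$ or $P'$ gives a result of probability $\pi$, silence the rest of the episode with probability $1-\lfloor l\pi\rfloor/(l\pi)$. If the draw is an output, it is silenced too. This probability is zero when $\pi=1$ and is always at most $2/(l\delta)$.

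A period that is neither a tick nor exposed involves no random draw. So an active period of age $j$ is reached, and its output drawn, within $2(j+m^2)$ random draws of its episode. Conditionally on the whole path of $\tilde M$,

$$\Pr(\text{a given active period of age }j\text{ is erased})\le\frac{4(j+m^2)}{l\delta}.\tag{5}$$

**Step 3: Young periods.** Take $l=m^6$. For each pattern, each $m$ and each table, list the selection test that keeps the first $m$ young periods of the rounded process. Give it the level $x_m$ and the weight $w_0m^{-1}(l+1)^{-k}$.

By (5), the first $m$ young periods of $\tilde M$ all survive, except with probability $O(1/m)$. The bound in (2) is a polynomial in $m$ times $e^{-(\log m)^2/4}$. Hence, except with probability $O(1/m)$, all partial sums of $\xi_t(y_t)$ over the first $m$ young periods are at most $x_m$.

**Step 4: Old periods are fair on average.** Put $\eta=x_m/(2m)\le\frac12$ and let $1\le i\le m$. If an episode starts at $\sigma$, let

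$$X^i_{\sigma,n}=\prod_t\big(1+\eta\xi_t(y_t)\big)-1,$$

where $t\le n$ ranges over the first $i$ old periods of that episode. If no episode starts at $\sigma$, let $X^i_{\sigma,n}=0$. Let $G_\sigma$ be the event that an episode starts at $\sigma$ and contains an old period. Put $\Lambda_n=\sum_{\sigma<n}\Pr(G_\sigma)$.

We claim that for large $m$, all $i\le m$ and all $n'\le n$,

$$\Big|\sum_{\sigma<n'}EX^i_{\sigma,n}\Big|\le3^{-m}(1+\Lambda_{n'}).\tag{6}$$

First let $n'=n$. Say that $t$ is *counted* if it is one of the first $i$ old periods of its episode. Let $\Pi_t$ be the product of the factors $1+\eta\xi$ over the earlier counted periods of that episode. Then $0<\Pi_t\le2^m$. For $j\ge J$ define

$$v_{t,j}(b)=\eta\,E\big[\Pi_t\,\mathbf 1\{t\text{ is counted, has age }j,\text{ and }y_t=b\}\big].$$

This vector is determined by the past and $a_t$, and its norm is at most $B_j=2^m(1-\epsilon)^j$. By telescoping, and because an episode has at most $m$ counted periods,

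$$\sum_{\sigma<n}EX^i_{\sigma,n}=\sum_{j\ge J}\sum_{t\le n}v_{t,j}\cdot\xi_t,\qquad\sum_{j\ge J}\sum_{t\le n}\|v_{t,j}\|\le m2^m\Lambda_n .$$

Let $v'_{t,j}$ be defined in the same way from $\tilde M_l$, with $l=2^j$. For each pattern, $m$, $i$, $j\geq J$ and table, list $(v'_{t,j})_t$ as a linear test with bound $B_j$ and $\beta=8^{-m}$. Give it the weight $w=w_0m^{-2}2^{-j}(2^j+1)^{-k}$. Then $\log(\Gamma/w)\le Cj$.

If an active period survives the erasure, so do all earlier periods of its episode, and $\Pi_t$ is unchanged. Thus $0\le v'_{t,j}\le v_{t,j}$. By (5), for large $m$ and all $j\ge J$, we have $\|v_{t,j}-v'_{t,j}\|\le\beta\|v_{t,j}\|$. Now (3) gives

$$\Big|\sum_{t\le n}v_{t,j}\cdot\xi_t\Big|\le2\beta\sum_{t\le n}\|v_{t,j}\|+C\,16^m j(1-\epsilon)^j .$$

Summing over $j\ge J$,

$$\Big|\sum_{\sigma<n}EX^i_{\sigma,n}\Big|\le2m4^{-m}\Lambda_n+C\,16^m m^6e^{-m^2}.\tag{7}$$

Next let $1\le n'<n$. Only the episode containing period $n'$ can contribute to $\sum_{\sigma<n'}(X^i_{\sigma,n}-X^i_{\sigma,n'})$, and its contribution is at most $2^m$ in absolute value. It contributes only if it contains an old period. In that case either the last $J/2$ ticks before $n'$, or the first $J/2$ ticks from $n'$ on, exist and contain no reset. The probability of this is at most $2e^{-m^2/2}$. Together with (7) at time $n'$, this proves (6).

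**Step 5: From the average to the realized old periods.** Fix $m'\le m$. Let $W_n$ be the product of $1+\eta\xi_t(y_t)$ over those $t\le n$ that are among the first $m'$ old periods of the whole run. Let $c_\sigma$ be the number of old periods up to $\sigma$. Let $\nu$ be the minimum of $n$ and the time of the $m'$-th old period. Adding up the changes of $W$ episode by episode gives

$$W_n-1=\sum_{\sigma<\nu}W_\sigma X^{m'-c_\sigma}_{\sigma,n}.$$

The variables $W_\sigma$ and $c_\sigma$, and the event $\{\sigma<\nu\}$, are determined before the reset coin of period $\sigma$ is tossed. The variables $X^i_{\sigma,n}$ and the event $G_\sigma$ are independent of them. We may therefore replace each $X^i_{\sigma,n}$ by the number $EX^i_{\sigma,n}$ without changing the expectation of the sum.

The range $0\le\sigma<\nu$ splits into at most $m$ intervals on which $c_\sigma$ and $W_\sigma\le2^m$ are constant. Applying (6) at both ends of each interval, we get

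$$|EW_n-1|\le2m\,2^m3^{-m}(1+E\Lambda_\nu).$$

By the same independence, $E\Lambda_\nu=E\sum_{\sigma<\nu}\mathbf 1_{G_\sigma}$. Each episode counted in this sum contains one of the first $m'$ old periods, so $E\Lambda_\nu\le m$. Consequently, for large $m$, we have $EW_n\le2$ for all $n$.

Suppose that there are $m'$ old periods and that the sum of $\xi_t(y_t)$ over them exceeds $x_m$. Then $\lim_nW_n\ge e^{\eta x_m-\eta^2m}=e^{(\log m)^2/4}$. By Fatou's lemma, this has probability at most $2e^{-(\log m)^2/4}$. The union over $m'\le m$ has probability $O(1/m)$.

For $n\le\tau_m$, the sum $S_n$ consists of a partial sum over the first $m$ young periods and a partial sum over the first $m$ old periods. Steps 3 and 5 therefore give (4). ∎

### 7.2 The proof of Theorem 3(i)

**Lemma 2.** *Let $s\ge1$ and $n\geq2$. Consider two automata with the same pattern, at most $s$ dormant states, and positive entries at least $\delta/2$. Suppose that their safe rows differ by at most $\kappa>0$ in each entry. Start both from the same state in the same period. Let $\zeta$ record the first exposed period and the state in it, or the fact that there is no exposed period up to $n$. Then the two laws of $\zeta$ differ by at most $C_{s,\delta}\,\kappa(\log n)^s$ in total variation.*

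**Proof.** We may assume that the starting state is dormant. Let $P_0,P_1$ be the two families of safe rows. Put $P_\gamma=(1-\gamma)P_0+\gamma P_1$ and $H=\frac{\delta}{2\kappa}(P_1-P_0)$. The rows of $P_\gamma\pm H$ are probability vectors on $D$.

For each period $t$ and each state whose row is safe in that period, independently draw one successor from $P_\gamma+H$ and one from $P_\gamma-H$. Let an independent sign $\varepsilon_t$ decide which is used. Fair signs produce the rows $P_\gamma$, and signs of mean $\alpha$ produce $P_\gamma+\alpha H$.

Given the successors, the indicator $\phi$ of any event concerning $\zeta$ is computed from the signs by a program of width $s+2$. Its states are those of $D$ and two absorbing ones, one of which is entered at the first exposed period. Hence, by (1),

$$\Big|\frac{d}{d\gamma}E\phi\Big|=\frac{2\kappa}{\delta}\Big|\sum_tE[\varepsilon_t\phi]\Big|\le C_{s,\delta}\,\kappa(\log n)^s .$$

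Integrating over $\gamma\in[0,1]$ completes the proof. ∎

It suffices to prove Theorem 3(i) with $s=\max\{1,|D|\}$. For each $m$ and each integer $l\ge1$, put $n_l=2^{2^l}$ and $g=m^2l^2$. Consider the automata of a given pattern whose safe rows have entries that are multiples of $2^{-sl}/g$, and whose other entries are multiples of $1/g$. Safe rows have at most $s^2|A||\Omega|$ positive entries altogether. So the number of these automata is at most

$$\mathcal N=(g+1)^k\,2^{\,s^3|A||\Omega|\,l}.$$

For each of them, list the selection test formed by its first $m$ active periods. Give it the weight $w=w_0/(ml^2\mathcal N)$ and the level $x_{m,l}=\sqrt{4m\log(ml^2/w)}$.

If $g\ge2/\delta$, we can round each entry of $M$ up or down, preserving the row sums, to obtain such an automaton $M'$. It has the pattern of $M$, and its positive entries are at least $\delta/2$.

Couple $M$ and $M'$ in rounds. In each round, couple the run up to the next exposed period by Lemma 2, with horizon $n_l$. Then couple the output and the transition of that period. Since $\log n_l\le2^l$, each round fails with conditional probability $O(1/g)$. By Lemma 1, the expected number of rounds up to $\tau_m$ is $O(m)$. Together with (2), this gives

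$$\Pr\Big(\sup_{n\le\min(\tau_m,n_l)}S_n>x_{m,l}\Big)=O\Big(\frac1{ml^2}\Big).$$

These bounds are summable, so almost surely only finitely many of the events occur. Given a large $n$, take $l=\lceil\log_2\log_2n\rceil$, and let $m\le2\bar I_n$ be the least power of two greater than $\bar I_n$. Then $R_n\le x_{m,l}$, and

$$x_{m,l}^2\le8\bar I_n\big(s^3|A||\Omega|\,l\log2+C_M\log(ml)\big).$$

Since $l\log2=\log\log n+O(1)$ and $\log l=o(l)$, part (i) follows. The upper bound in part (ii) follows from part (i) and from $R_n\le\bar I_n/2$. ∎

## 8. The Proofs of the Impossibility Results

Assume that the problem is nontrivial. There are then a belief $p^*$ with full support and two best replies $b_0,b_1$ to it whose payoff vectors differ. Otherwise the best-reply regions of distinct payoff vectors would partition the connected interior of $\Delta(\Omega)$ into finitely many relatively closed sets, and one action would be optimal everywhere. These are the actions used in the frame.

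Let $v^*=u(p^*,b_0)=u(p^*,b_1)$. If $\omega_1,\dots,\omega_T$ are drawn independently from $p^*$, then

$$E\max_{e=0,1}\sum_{t\le T}\big[u(\omega_t,b_e)-v^*\big]=\frac12E\Big|\sum_{t\le T}\big[u(\omega_t,b_0)-u(\omega_t,b_1)\big]\Big|\ge c_0\sqrt T\tag{8}$$

for some $c_0\in(0,1]$ and all $T\geq1$. Indeed, the last sum has second moment of order $T$ and fourth moment $O(T^2)$, and Hölder's inequality gives the bound.

### 8.1 Reading the parameters

The next lemma is the amplification by alternating conjunctions and disjunctions used by Amano (2009) and Brody and Verbin (2010), stated for an arbitrary threshold.

**Lemma 3.** *Fix $h\ge1$ and a compact interval $\Theta\subset(0,1)$. Let $x<x'$ lie in $\Theta$ and put $\epsilon=x'-x$. Some composition of $h$ maps $\Phi_{r_i,N_i}$ takes $x$ to at most $\epsilon$ and $x'$ to at least $1-\epsilon$, with $\prod_ir_iN_i\le\exp(C\epsilon^{-2/h})$. The constant $C$ depends only on $h$ and $\Theta$.*

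**Proof.** Denote the current images of $x,x'$ by $y<y'$. The point $y$ will stay in $\Theta\cup[\frac12,\frac34]$ until the last step. Choose $r_0$ such that $y^{r_0}\le0.1$ on this set.

In each of the first $h-1$ steps take $r=\max\{r_0,\lceil8\epsilon^{-1/h}\rceil\}$ and $N=\lceil y^{-r}\rceil$. Then $1\le Ny^r\le1.1$, so $\Phi_{r,N}(y)\in[\frac12,\frac34]$. Also $N(y'^r-y^r)\ge r(y'-y)$. Therefore

$$\Phi_{r,N}(y')-\Phi_{r,N}(y)\ge(1-y^r)^N\big(1-e^{-N(y'^r-y^r)}\big)\ge\tfrac18\min\{1,r(y'-y)\}.$$

After these steps the gap $\Delta=y'-y$ is at least $\epsilon^{1/h}/8$.

In the last step take $r=\lceil(2/\Delta)\log(2/\epsilon^2)\rceil$ and $N=\lceil y'^{-r}/\epsilon\rceil$. Then $(y'/y)^r\ge2/\epsilon^2$. Hence $\Phi_{r,N}(y)\le Ny^r\le\epsilon$, while $\Phi_{r,N}(y')\ge1-e^{-1/\epsilon}\ge1-\epsilon$. In every step $\log(rN)=O(\epsilon^{-2/h})$. ∎

A *reading word* is a word of outcomes that takes a reader from its entry to an exit exactly at the word's last letter. Consider a reader whose probabilities depend on $\theta\in\Theta^d$, where $\Theta\subset(0,1)$ is a compact interval of positive length. It has *type* $(d,h)$ if there is a constant $C$ for which the following holds. For every $i\le d$ and all $x<x'$ in $\Theta$, with $\epsilon=x'-x$, there is a reading word of length at most $\exp(C\epsilon^{-2/h})$ that leads

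- to exit $0$ with probability at least $1-\epsilon$ whenever $\theta_i\le x$;
- to exit $1$ with probability at least $1-\epsilon$ whenever $\theta_i\ge x'$.

The maps $\Phi_{r,N}$ are increasing, so by Lemma 3 the small reader has type $(1,1)$ on every $\Theta$.

**Lemma 4.** *For every $s\ge s_0$ there is a reader with at most $s$ states whose type satisfies $dh\ge(s/43)^3$.*

**Proof.** For $s<28$ use the small reader. Otherwise let $h=\lfloor(s-12)/16\rfloor\ge s/43$. We construct a reader of type $(h^2,h)$, with parameters $\theta_{ij}\in\Theta=[\frac1{4h},\frac1{2h}]$ for $1\le i,j\le h$.

There are $4h+3$ positions: cells $0,\dots,2h+1$, sources $U_1,\dots,U_h$, and targets $V_0,\dots,V_h$. The entry is cell $0$. There are five commands.

- One command moves each $U_i$ to $V_j$ with probability $\theta_{ij}$ for $j\ge1$, and to $V_0$ with the remaining probability. It fixes the other positions.
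- One takes exit $1$ from cell $0$ and exit $0$ from any other position.
- Three are deterministic: a cyclic permutation of all the positions, a transposition of two positions adjacent in the cycle, and a map that moves one position to another and fixes the rest. They generate all maps of the set of positions into itself.

Code the commands as $1,01,001,0001,0000$. A state is a position together with a proper prefix of a codeword. So there are $4(4h+3)\le s$ states.

A *trial of height $l$ with success probability $\pi$* is a sequence of commands with two properties. It takes cell $0$ to cell $0$ with probability $\pi$ and to cell $l$ otherwise. It fixes all cells above $l$.

To get a trial of height $1$ with success probability $\theta_{ij}$, move cell $0$ to $U_i$ and apply the random command. Then map $V_j$ to cell $0$ and the other targets to cell $1$.

Given a trial of height $l$, repeat the following $r$ times: run the trial, then move cell $l$ to cell $l+1$. Finally exchange cells $0$ and $l+1$. The result is a trial of height $l+1$ with success probability $1-\pi^r$.

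Two such operations apply $\Phi_{r,N}$ to the success probability. The composition in Lemma 3 is therefore realized at height $2h+1$, with length $O_h(\prod_i r_iN_i)$. Appending the exit command gives the reading word. ∎

Attach a reader to the frame. A *query with $T$ plays* is the following sequence of outcomes, starting from *idle*. First comes outcome $1$, then a reading word, and then $T$ pairs of a play period and a wait period. The outcomes in the play periods are arbitrary. In the wait periods they are $0$, except for the last one, which is $1$. A query ends at *idle* and has exactly $2T+1$ active periods. Regret accrues only in the play periods.

### 8.2 The proof of Theorem 2

If $K$ is countable, apply Lehrer's theorem to a mixture that gives positive weight to each $M_\theta$, $\theta\in K$.

For the converse we combine the locking argument of Blum and Blum (1975) with the binary search used against threshold functions (Littlestone, 1988). Suppose that $f$ is regret free against $M_\theta$ for all $\theta$ in an uncountable set $K$.

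Call a word *regular* if it is a concatenation of queries with one play each. For such a word $\mathbf w$, let $m(\mathbf w)$ be the number of queries. Let $r_\theta(\mathbf w)$ be the expected regret of $f$ against $M_\theta$ at its end.

For every $\theta\in K$ there is a regular word $\mathbf w$ such that

$$r_\theta(\mathbf w')<\frac{c_0}4\,m(\mathbf w')\quad\text{for every regular proper extension }\mathbf w'\text{ of }\mathbf w.\tag{9}$$

Otherwise, repeated extensions would produce a sequence $\omega$ with $\bar I_n\to\infty$ and $E[R_n/\bar I_n]\ge c_0/12$ for infinitely many $n$. The ratios are bounded, so Fatou's lemma would give $E[\limsup_n R_n/\bar I_n]>0$. This contradicts the assumption on $f$.

There are countably many words. Hence one word $\mathbf w$ satisfies (9) for infinitely many parameters. Take $2^N$ of them as candidates, and extend $\mathbf w$ at random by $N$ queries.

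In each query use a reading word that sends the lower half of the remaining candidates to exit $0$ and the upper half to exit $1$, with error probability at most $c_0/2$. Such a word is obtained by choosing a short interval $[x,x']$ between the two halves. Draw the outcome of the play period from $p^*$. Keep the lower half if $b_0$ does at least as well as $b_1$ at this outcome, and the upper half otherwise.

Let $\theta$ be the last remaining candidate and $\mathbf w'$ the resulting word. Given $\mathbf w'$, in each new query $M_\theta$ recommends the better of $b_0,b_1$ with probability at least $1-c_0/2$. By (8), its expected payoff in each new play period is at least $v^*+c_0/2$. The decision maker's expected payoff there is at most $v^*$. Hence, for some realization,

$$r_\theta(\mathbf w')\ge\frac{c_0}2N-m(\mathbf w).$$

Since $m(\mathbf w')=m(\mathbf w)+N$, this contradicts (9) when $N$ is large. ∎

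### 8.3 The proof of the lower bound in Theorem 3(ii)

We may assume that $\lambda>0$. Fix a strategy. Take the frame with the reader of Lemma 4, of type $(d,h)$, and write $\Theta=[\alpha,\alpha+\gamma]$. We construct the outcomes and the parameters together, at random. The use of blocks of random outcomes follows Ben-David, Pál and Shalev-Shwartz (2009).

The parameters will be

$$\theta_i=\alpha+2\gamma\sum_{l\ge1}e_{i,l}3^{-l},\qquad e_{i,l}\in\{0,1\}.$$

Once $e_{i,1},\dots,e_{i,l-1}$ are known, the two possibilities for $e_{i,l}$ put $\theta_i$ on opposite sides of a known interval of length $\gamma3^{-l}$. So there is a reading word, determined by these earlier digits, that leads to exit $e_{i,l}$ except with probability $\gamma3^{-l}$. Its length is at most $\exp(C9^{l/h})$.

The query for digit $(i,l)$ uses this word. The outcomes of its play periods are drawn independently from $p^*$. After the query, $e_{i,l}$ is defined to be the index $e$ for which $b_e$ had the larger total payoff in these periods, with ties going to $0$.

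The outcomes are arranged in phases $j=1,2,\dots$. Phase $j$ is associated with an integer $N_j$, chosen below. Put $N_0=L_0=0$ and

$$L_j=\Big\lfloor\frac h3\log\log N_j\Big\rfloor,\qquad k_j=d(L_j-L_{j-1}),\qquad T_j=\Big\lceil\frac{\varphi(N_j)}{k_j}\Big\rceil.$$

In phase $j$ nature first keeps the automaton idle for $\varphi(N_j)$ periods. It then makes the $k_j$ queries for the digits with $L_{j-1}<l\le L_j$, in increasing order of $l$. Each query has $T_j$ plays. Let $t_j$ be the last period of the phase.

We have $9^{L_j/h}\le(\log N_j)^{3/4}$ and $\varphi(n)=o(n)$. Thus the length of the phase is $o(N_j)$, uniformly in the random choices. We can therefore choose the $N_j$ in advance, growing so fast that $\log\log N_j/\varphi(N_j)\to\lambda$ and, surely,

$$t_j\le\frac{N_j}2,\qquad k_j\ge\max\Big\{\frac{dh}4\log\log N_j,\ j^2,\ \frac{4N_{j-1}}{c_0}\Big\}.$$

*Activity.* Let $N_{j-1}<n\le N_j$, with $j\ge2$. If the idle part of phase $j$ is over by time $n$, then $\bar I_n\ge\varphi(N_j)\ge\varphi(n)$. Otherwise all periods in $(t_{j-1},n]$ are active, so $\bar I_n\ge n/2$. Hence $\bar I_n\ge\varphi(n)$ for all large $n$. On the other hand,

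$$\bar I_{t_j}\le N_{j-1}+\varphi(N_j)+3k_jT_j\le5k_jT_j .$$

*Regret.* Given the whole play, and hence $\theta$, the probabilities of wrong exits are summable. So almost surely only finitely many exits are wrong. In a query of phase $j$ with the right exit, the regret is at least

$$Y=\max_e\sum_t\big[u(\omega_t,b_e)-v^*\big]-\sum_t\big[u(\omega_t,a_t)-u(p^*,a_t)\big],$$

where the sums are over its play periods. This holds because $u(p^*,a_t)\le v^*$.

Condition on the outcomes and actions before the query. The second sum is a sum of martingale differences, so by (8) the mean of $Y$ is at least $c_0\sqrt{T_j}$. Its second moment is at most $9T_j$. By Chebyshev's inequality for martingales, the sum of $Y$ over the phase is at least $c_0k_j\sqrt{T_j}/2$, except with probability $36/(c_0^2k_j)$.

These probabilities are summable. Hence, almost surely, for all large $j$,

$$R_{t_j}\ge\frac{c_0}2k_j\sqrt{T_j}-N_{j-1}\ge\frac{c_0}4k_j\sqrt{T_j}.$$

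Since $T_j\le1+4\varphi(N_j)/(dh\log\log N_j)$, we obtain, almost surely,

$$\limsup_n\frac{R_n}{\bar I_n}\ge\frac{c_0}{20}\Big(1+\frac4{dh\lambda}\Big)^{-1/2}\ge c_1\min\{1,\sqrt{s^3\lambda}\},$$

where $c_1>0$ depends only on $c_0$. By Fubini's theorem, there is one sequence $\omega$, together with the parameter $\theta$ it determines, for which this holds almost surely. ∎

## 9. Final Remarks

### 9.1 Where the number two enters

The proof of Theorem 1 uses the assumption $|D|\le2$ only through property (∗). The theorem therefore holds for every automaton with this property, however many dormant states it has. For example, it holds for all automata with deterministic transitions and arbitrary mixed outputs, since they have no ticks. The small reader violates (∗), because position $3$ keeps its record while the coin is tossed elsewhere.

### 9.2 Keeping Lehrer's guarantee

Let $\mu$ be a distribution over pairs $(g,I)$. For each power of two $m>1$, add the selection test that draws a pair from $\mu$ and keeps its first $m$ active periods. Give it the weight $1/m$ and the level $\sqrt m\log m$. By (2) and the Borel–Cantelli lemma, the strategy of Theorems 1 and 3(i) is then also as good as $\mu$-almost every pair, at each $\omega$.

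### 9.3 Two outcomes

With three or more outcomes the theorems leave no gap in the number of dormant states. With two outcomes, the small reader spends states on decoding its commands. We do not know whether the conclusion of Theorem 1 holds in that case for three, four or five dormant states.
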